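# Stalling and Cycling of an Inertial Sub-Gradient Extra-Gradient Method with an Explicit Stepsize Formula

Claude

*Autonomous unpublished manuscript*

**Abstract:** We ask what the stepsize formula of the inertial sub-gradient extra-gradient method of ur Rehman et al. does in the long run. We take constant inertia and consider runs whose stepsizes stay positive. For solvable pseudo-monotone Lipschitz-type equilibrium problems in a Hilbert space, with convex sections that are Lipschitz on bounded sets, the stepsizes are always square-summable. Under a reverse Lipschitz-type inequality, which holds for Lipschitz variational inequalities, the iterates converge in norm if and only if the stepsizes are summable. If the bifunction is smooth and the constraint is eventually inactive, the residual has a limit of at most $r_*=1/\sqrt{\mu(1-\mu)}$, where $\mu$ is the ratio of the two steps. This limit equals $r_*$ when the stepsizes are not summable, and without inertia it is never zero. In particular, the published convergence theorem is false. For unconstrained bilinear games, an explicit threshold separates a regime where all such runs converge in norm from one where an open set of runs keeps moving, with stepsizes asymptotic to $\Lambda/n$. Finally, we replace the constant $1$ in the formula by numbers $\varepsilon_n>0$. Under an explicit bound on the parameters, the method then solves all solvable monotone Lipschitz equations if and only if $\liminf(\varepsilon_0\cdots\varepsilon_{n-1})^{1/n}=0$.

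**Keywords:** sub-gradient extra-gradient method; pseudo-monotone equilibrium problems; adaptive stepsize; finite length; bilinear games; Hilbert spaces

## 1. Introduction

Equilibrium problems, in the form given by Blum and Oettli [1], include convex minimization, variational inequalities and Nash games. For pseudo-monotone bifunctions the usual tool is the extra-gradient method, which Tran et al. [2] analysed under the Lipschitz-type condition of Mastroeni [3]. Two modifications are common. The first, due to Censor et al. [4], replaces the feasible set by a half-space in the second subproblem. The second adds an inertial term, following Polyak [5] and Alvarez and Attouch [6].

Ur Rehman et al. [7] combined both modifications with a stepsize formula of the form
$$\zeta_{n+1}=\min\Big\{\sigma,\ \frac{\mu F_n}{D_n+1}\Big\},$$
where $F_n$ and $D_n$ are computed from the latest iterates. They attribute the non-inertial case to Dadashi et al. [8], and they state that the iterates converge weakly to a solution. Convergence proofs for adaptive rules normally rest on a positive lower bound for the stepsizes, as in [9,10], and the proof in [7] needs one too. However, $F_n$ and $D_n$ tend to zero while the constant $1$ does not, so no such bound exists. Vanishing stepsizes do not by themselves prevent convergence. This raises a question that, to our knowledge, has not been asked: *which stepsizes does the formula select, and where do the iterates go?*

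In this study, we address the question for constant inertia and runs with positive stepsizes.

- For constrained and possibly nonsmooth problems that satisfy a reverse Lipschitz-type inequality, norm convergence is equivalent to $\sum\zeta_n<\infty$ (Theorem 1). Thus the classical requirement $\sum\zeta_n=\infty$ here *excludes* norm convergence. The result holds for every capped rule whose next stepsize is dominated by the latest displacements.
- For smooth problems with an eventually inactive constraint, the formula contains a hidden tolerance $r_*=1/\sqrt{\mu(1-\mu)}$. The iterates either come to rest with residual at most $r_*$, or keep moving while the residual tends to $r_*$ (Theorem 2).
- For unconstrained bilinear games, we find the exact threshold for the second behaviour, apart from the case of equality, and the constant in the law $\zeta_n\sim\Lambda/n$ (Theorem 3).
- For unconstrained monotone Lipschitz equations, under an explicit bound on the parameters, we characterize the sequences that can replace the constant $1$ and restore convergence (Theorem 4).

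With *prescribed* diminishing stepsizes, it is known that discrete schemes follow the underlying flow [11] and can cycle in games [12]. Here the stepsizes are an output of the method. Their decay rate and the level of the cycle both arise from the feedback, and that level does not depend on the starting point.

Section 2 fixes the assumptions. Section 3 states the method and analyses it for equilibrium problems. Section 4 treats variational inequalities, and Section 5 gives examples.

## 2. Preliminaries

Let $K$ be a nonempty closed convex subset of a real Hilbert space $\mathbb E$, and let $P_K$ be the metric projection onto $K$. For $f:\mathbb E\times\mathbb E\to\mathbb R$, the symbols $\partial_2f$ and $\nabla_2f$ refer to the second variable.

**Definition 1.** *The solution set $EP(f,K)$ consists of all $u^*\in K$ with $f(u^*,v)\ge0$ for every $v\in K$. The bifunction is pseudo-monotone on $K$ if $f(u,v)\ge0$ implies $f(v,u)\le0$ for $u,v\in K$. It is strongly pseudo-monotone if the conclusion can be improved to $f(v,u)\le-\lambda\|u-v\|^2$ with a fixed $\lambda>0$.*

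**Assumption 1.** *Throughout, $f$ satisfies the following conditions.*

- *($f_1$) $f(u,u)=0$ and $f(u,\cdot)$ is convex for all $u\in\mathbb E$. For each bounded set $B$, the functions $f(u,\cdot)$, $u\in B$, have a common Lipschitz constant on $B$.*
- *($f_2$) There are $c_1,c_2>0$ with $f(u,w)\le f(u,v)+f(v,w)+c_1\|u-v\|^2+c_2\|v-w\|^2$ for all $u,v,w\in\mathbb E$.*
- *($f_3$) $f$ is pseudo-monotone on $K$ and $EP(f,K)\neq\emptyset$.*

The next two conditions are used only where stated.

- ($f_4$) There is $L_0\ge0$ with $f(v,w)\le f(u,w)-f(u,v)+L_0\|u-v\|\|v-w\|$ for all $u,v,w\in K$.
- ($f_5$) Each $f(u,\cdot)$ is differentiable, and $\|\nabla_2f(u,v)-\nabla_2f(u',v')\|\le L_1(\|u-u'\|+\|v-v'\|)$ on $\mathbb E\times\mathbb E$ for some $L_1>0$.

Integration along $[v,w]$ shows that ($f_5$) implies ($f_4$). Condition ($f_5$) holds for Lipschitz variational inequalities and for the Nash–Cournot bifunction in [7]. Condition ($f_4$) survives the addition of a nonsmooth term $g(v)-g(u)$.

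**Lemma 1.** *Let $a_n,b_n\ge0$ and $a_{n+1}\le qa_n+b_n$ with $0\le q<1$. Then $(1-q)\sum_{k=m}^na_k\le a_m+\sum_{k=m}^{n-1}b_k$. If $b_n\to0$, then $a_n\to0$.*

**Proof.** Sum the inequalities for the first claim, and iterate them for the second. □

**Lemma 2** ([13])**.** *Let $S\subset\mathbb E$ be nonempty. If $\lim\|u_n-u\|$ exists for every $u\in S$ and all weak sequential cluster points of $\{u_n\}$ lie in $S$, then $\{u_n\}$ converges weakly to a point of $S$.*

## 3. The Inertial Sub-Gradient Extra-Gradient Method and Its Long-Run Behaviour

We state the method of [7] with constant inertia and $\zeta_0\le\sigma$, as in the experiments reported there. The subgradient is chosen in the standard way, so that $K\subset\Pi_n$.

---

**Algorithm 1**

**Initialization:** Choose $u_{-1},u_0\in\mathbb E$, $\vartheta\in[0,\frac13)$ and
$$0<\mu<\sigma<\min\Big\{\frac{1-3\vartheta}{(1-\vartheta)^2},\frac1{2c_1},\frac1{2c_2}\Big\},\qquad 0<\zeta_0\le\sigma .$$

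**Step 1:** Put $t_n=u_n+\vartheta(u_n-u_{n-1})$ and
$$v_n=\arg\min_{y\in K}\{\zeta_nf(t_n,y)+\tfrac12\|t_n-y\|^2\}.$$
Stop if $v_n=t_n$. Otherwise take $\omega_n\in\partial_2f(t_n,v_n)$ with $v_n=P_K(t_n-\zeta_n\omega_n)$, and let $\Pi_n=\{z:\langle t_n-\zeta_n\omega_n-v_n,z-v_n\rangle\le0\}$.

**Step 2:** Put
$$u_{n+1}=\arg\min_{y\in\Pi_n}\{\mu\zeta_nf(v_n,y)+\tfrac12\|t_n-y\|^2\},$$
$$F_n=f(v_n,u_{n+1}),\qquad D_n=f(t_n,u_{n+1})-f(t_n,v_n)-c_1\|t_n-v_n\|^2-c_2\|u_{n+1}-v_n\|^2,$$
$$\zeta_{n+1}=\min\Big\{\sigma,\frac{\mu F_n}{D_n+1}\Big\}.\tag{1}$$

---

Note that $\sigma<1$, and that $D_n\le F_n$ by ($f_2$). The optimality condition in Step 2 reads $u_{n+1}=P_{\Pi_n}(t_n-\mu\zeta_n\xi_n)$ for some $\xi_n\in\partial_2f(v_n,u_{n+1})$.

**Definition 2.** *A run is regular if it never stops and every $\zeta_n$ is defined and positive.*

Lemma 4 gives a sufficient condition for regularity, and Example 4 shows that regularity can fail. We write
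$$d_n=u_n-u_{n-1},\qquad z_n=u_n+\frac{\vartheta}{1-\vartheta}d_n=t_n+\tau d_n,\qquad \tau=\frac{\vartheta^2}{1-\vartheta}<1 .$$

The first lemma is the energy estimate of [6,7], with the fixed weight $\mu$ where [7, Lemma 8] has $\zeta_{n+1}$. It does not use (1).

**Lemma 3.** *Let the stepsizes be arbitrary numbers in $(0,\sigma]$. There are $\alpha\ge0$ and $c>0$, depending only on the parameters, such that $\Phi_n(y)=(1-\vartheta)\|z_n-y\|^2+\alpha\|d_n\|^2$ satisfies, for all $y\in K$,*
$$\Phi_{n+1}(y)\le\Phi_n(y)+2\mu\zeta_nf(v_n,y)-c\big(\|d_{n+1}\|^2+\|t_n-v_n\|^2+\|u_{n+1}-v_n\|^2\big).\tag{2}$$
*In an infinite run, the iterates are bounded and the three squared norms in (2) are summable. Moreover, for each $u^*\in EP(f,K)$, the limit of $\|u_n-u^*\|$ exists and $\sum\zeta_n|f(v_n,u^*)|<\infty$.*

**Proof.** Since $y\in\Pi_n$, the optimality condition in Step 2 gives
$$\langle t_n-u_{n+1},u_{n+1}-y\rangle\ge\mu\zeta_n\big(F_n-f(v_n,y)\big).$$
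Since $u_{n+1}\in\Pi_n$ and $\omega_n\in\partial_2f(t_n,v_n)$, we also have
$$\zeta_nF_n\ge\zeta_nD_n\ge\langle t_n-v_n,u_{n+1}-v_n\rangle-\sigma c_1\|t_n-v_n\|^2-\sigma c_2\|u_{n+1}-v_n\|^2 .$$
Combining these and expanding the inner products, we obtain
$$\begin{aligned}\|u_{n+1}-y\|^2\le{}&\|t_n-y\|^2+2\mu\zeta_nf(v_n,y)-(1-\mu)\|u_{n+1}-t_n\|^2\\&-\mu(1-2c_1\sigma)\|t_n-v_n\|^2-\mu(1-2c_2\sigma)\|u_{n+1}-v_n\|^2 .\end{aligned}$$
Now insert
$$\|t_n-y\|^2=(1+\vartheta)\|u_n-y\|^2-\vartheta\|u_{n-1}-y\|^2+\vartheta(1+\vartheta)\|d_n\|^2,$$
$$\|u_{n+1}-t_n\|^2\ge(1-\vartheta)\|d_{n+1}\|^2-\vartheta(1-\vartheta)\|d_n\|^2 .$$
Put $R=2\vartheta-\mu\vartheta(1-\vartheta)$. We get (2) for the function $\|u_n-y\|^2-\vartheta\|u_{n-1}-y\|^2+R\|d_n\|^2$, because
$$(1-\mu)(1-\vartheta)-R=1-3\vartheta-\mu(1-\vartheta)^2>0 .$$
This function equals $\Phi_n(y)$ with
$$\alpha=R-\frac{\vartheta}{1-\vartheta}=\frac{\vartheta\,[1-2\vartheta-\mu(1-\vartheta)^2]}{1-\vartheta}\ge0 .$$
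The remaining claims follow by summing (2) with $y=u^*$, since $f(v_n,u^*)\le0$. □

**Theorem 1.** *Under Assumption 1, every regular run of Algorithm 1 has the following properties.*

*(i) $\sum\zeta_n^2<\infty$.*

*(ii) If $\sum\zeta_n<\infty$, then $\sum\|u_{n+1}-u_n\|<\infty$, and $\{u_n\}$ converges in norm to a point of $K$.*

*(iii) If ($f_4$) holds and $\{u_n\}$ converges in norm, then $\sum\zeta_n<\infty$.*

*The same holds if (1) is replaced by any rule with $0<\zeta_n\le\sigma$ such that, for some $C_0$ and all large $n$,*
$$\zeta_{n+1}\le C_0\big(\|t_n-v_n\|+\|u_{n+1}-v_n\|\big).\tag{3}$$

**Proof.** Let $M$ be a Lipschitz constant from ($f_1$) on an open ball containing all iterates. Then $\|\omega_n\|,\|\xi_n\|\le M$ and $|F_n|\le M\|u_{n+1}-v_n\|$. Lemma 3 also gives $D_n\to0$. Hence (1) implies (3) with $C_0=2M$. From now on we use only (3).

(i) This follows from (3) and Lemma 3.

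(ii) We have $v_n=P_{\Pi_n}(t_n-\zeta_n\omega_n)$, so $\|u_{n+1}-v_n\|\le2M\zeta_n$. Since $v_{n-1}\in K$,
$$\|v_n-v_{n-1}\|\le\|t_n-\zeta_n\omega_n-v_{n-1}\|\le\vartheta\|d_n\|+2M\zeta_{n-1}+M\zeta_n .$$
Therefore $\|d_{n+1}\|\le\vartheta\|d_n\|+3M\zeta_n+4M\zeta_{n-1}$, and Lemma 1 applies. The limit is also the limit of $\{v_n\}\subset K$.

(iii) The idea, in the spirit of Ekeland's principle [14], is to compare each iterate with a minimizer of a function penalized by a distance.

Let $u_n\to\bar u$, so that $v_n\to\bar u\in K$, and put $g=f(\bar u,\cdot)$. With $\beta=c/(1+2C_0^2)$, define
$$N_n(y)=\big(\Phi_n(y)+\beta\zeta_n^2+\beta\|d_n\|^2\big)^{1/2},\qquad e_n=\big(\zeta_n^2+\|d_n\|^2+\|t_n-v_n\|^2\big)^{1/2}.$$
The function $N_n$ is positive, convex and continuous. By (2) and (3), for large $n$ and all $y\in K$,
$$N_{n+1}(y)^2\le N_n(y)^2+2\mu\zeta_nf(v_n,y)-\beta e_n^2 .\tag{4}$$
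Since $\|z_n-v_n\|\le2e_n$, there is $C_1\ge1$, independent of $n$ and $y$, such that
$$N_n(v_n)\le C_1e_n,\qquad\|y-v_n\|\le C_1\big(N_n(y)+e_n\big).$$

Put $\eta=\beta/(4C_1)$, and let $B$ be a closed ball containing all $v_n$. By weak compactness, the minimum
$$V_n=\min_{y\in K\cap B}\{g(y)+\eta N_n(y)\}$$
is attained at some $y_n$. Write $N=N_n(y_n)$. Comparison with $v_n$ gives $g(y_n)-g(v_n)\le-\eta N+\eta C_1e_n$. For large $n$ we have $L_0C_1\|v_n-\bar u\|\le\eta/2$, so ($f_4$) yields
$$f(v_n,y_n)\le g(y_n)-g(v_n)+\frac\eta2(N+e_n)\le-\frac\eta2N+2C_1\eta e_n .$$
Insert this into (4). Since $\zeta_n\le e_n$ and $4\mu C_1\eta\le\beta$, we obtain
$$N_{n+1}(y_n)^2\le N^2-\mu\eta\zeta_nN,\qquad\text{hence}\qquad N_{n+1}(y_n)\le N-\tfrac12\mu\eta\zeta_n .$$
Thus $V_{n+1}\le V_n-\frac12\mu\eta^2\zeta_n$ for large $n$. As $V_n\ge\inf_Bg>-\infty$, the stepsizes are summable. □

**Corollary 1.** *In addition to Assumption 1, suppose that either $f(u,v)=g(v)-g(u)$, or $f$ is strongly pseudo-monotone and satisfies ($f_4$). Then every regular run has summable stepsizes and converges in norm.*

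**Proof.** In the first case ($f_4$) holds with $L_0=0$, and the proof of Theorem 1(iii) works for any $\bar u\in K$ without assuming convergence. In the second case, Lemma 3 gives $\sum\zeta_n\|v_n-u^*\|^2<\infty$. If $\sum\zeta_n=\infty$, then $\liminf\|v_n-u^*\|=0$. Since $\|u_n-u^*\|$ has a limit, $u_n\to u^*$, which contradicts Theorem 1(iii). □

**Remark 1.** Corollary 1 of [7] shows that *some* number in a fixed interval $(\varrho\mu,\sigma)$, with $\varrho>0$, satisfies a certain inequality. The convergence proof there needs the value (1) to obey such a lower bound. By Theorem 1(i), this fails on every regular run. Also, the error indicator $\|t_n-v_n\|$ of [7] tends to zero on every regular run, whether or not a solution is approached.

**Remark 2.** Condition (3) also holds when a constant $\varepsilon>0$ is added to the denominator of the usual secant rule for an operator $G$, as in $\zeta_{n+1}=\min\{\sigma,\,b\|t_n-v_n\|/(\|G(t_n)-G(v_n)\|+\varepsilon)\}$ with $b>0$.

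We next locate the iterates. Under ($f_5$), put
$$G(u)=\nabla_2f(u,u),\qquad r_n=\|G(t_n)\|,\qquad r_*=\frac1{\sqrt{\mu(1-\mu)}},\qquad x_n=\frac{r_n^2}{r_*^2}.$$
An interior point of $K$ is a solution exactly when it is a zero of $G$.

**Theorem 2.** *Let Assumption 1 and ($f_5$) hold. Consider a regular run with $v_n\in\operatorname{int}K$ for all large $n$. Then $r=\lim\|G(u_n)\|$ exists, $r\le r_*$, and $\zeta_{n+1}/\zeta_n\to r^2/r_*^2$. Moreover:*

*(i) If $\sum\zeta_n=\infty$, then $r=r_*$ and $\{u_n\}$ does not converge in norm.*

*(ii) If $\vartheta=0$, then $r>0$.*

**Proof.** Let $n$ be large. Then $\Pi_n=\mathbb E$ and
$$v_n=t_n-\zeta_n\nabla_2f(t_n,v_n),\qquad u_{n+1}=t_n-\mu\zeta_n\nabla_2f(v_n,u_{n+1}).$$
Since $L_1\zeta_n\le\frac12$, condition ($f_5$) gives
$$\|v_n-t_n\|\le2\zeta_nr_n,\qquad\|u_{n+1}-t_n\|\le4\zeta_nr_n .\tag{5}$$
In particular $r_n>0$, because the run does not stop. By ($f_5$) and (5),
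$$u_{n+1}-v_n=(1-\mu)\zeta_nG(t_n)+O(\zeta_n^2r_n),$$
and on the segment $[v_n,u_{n+1}]$ both $\nabla_2f(v_n,\cdot)$ and $\nabla_2f(t_n,\cdot)$ equal $G(t_n)+O(\zeta_nr_n)$. Hence
$$F_n=(1-\mu)\zeta_nr_n^2\,(1+O(\zeta_n)),\qquad D_n=O(\zeta_nr_n^2).$$
The sequence $\{r_n\}$ is bounded and the cap $\sigma$ is inactive, so
$$\zeta_{n+1}=\zeta_nx_n\,(1+O(\zeta_n)).\tag{6}$$
Since $G$ is $2L_1$-Lipschitz and $d_n\to0$, it suffices to study the limit of $r_n$.

Suppose first that $\sum\zeta_n<\infty$. By Theorem 1(ii), $r_n$ has a limit $r$. By (6), $\zeta_{n+1}/\zeta_n\to r^2/r_*^2$, which forces $r\le r_*$. If $\vartheta=0$, then (5) gives $r_{n+1}\ge(1-8L_1\zeta_n)r_n$ for large $n$, so $r>0$.

Suppose now that $\sum\zeta_n=\infty$. We use a discrete form of Barbălat's argument [15]. By (6),
$$\zeta_{n+1}-\zeta_n=\zeta_n(x_n-1)+O(\zeta_n^2),$$
so the series $\sum\zeta_n(x_n-1)$ converges by Theorem 1(i). By (5), $\|d_{n+1}\|\le\vartheta\|d_n\|+4\zeta_nr_n$. Since $\|t_k-t_m\|\le2\sum_{j=m}^k\|d_j\|$, Lemma 1 gives a constant $C$ with
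$$|x_k-x_m|\le C\Big(\|d_m\|+\sum_{j=m}^{k-1}\zeta_j\Big)\qquad(k\ge m,\ m\text{ large}).$$
Fix $\delta>0$. For large $m$, choose $n\ge m$ with $\delta\le\sum_{k=m}^n\zeta_k\le2\delta$. Averaging with the weights $\zeta_k$ gives
$$|x_m-1|\le\frac1\delta\Big|\sum_{k=m}^n\zeta_k(x_k-1)\Big|+C(\|d_m\|+2\delta).$$
Letting $m\to\infty$ and then $\delta\to0$ shows that $x_m\to1$. Thus $r=r_*$, and $\zeta_{n+1}/\zeta_n\to1$ by (6). Theorem 1(iii) excludes norm convergence. □

## 4. Variational Inequality Problems

In this section $K=\mathbb E$ and $f(u,v)=\langle G(u),v-u\rangle$, where $G$ is $L$-Lipschitz and has a zero. We assume that $G$, meaning $f$, is pseudo-monotone. Then ($f_1$)–($f_5$) hold with $c_1=c_2=L/2$, the solutions are the zeros of $G$, and $L\sigma<1$. The iteration becomes
$$v_n=t_n-\zeta_nG(t_n),\qquad d_{n+1}=\vartheta d_n-\mu\zeta_nG(v_n),\qquad z_{n+1}=z_n-a\zeta_nG(v_n),\tag{7}$$
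where $a=\mu/(1-\vartheta)$. Note that $\|G(v_n)\|\le2r_n$.

### 4.1. Runs That Stay Away from the Solutions

**Lemma 4.** *Suppose that*
$$c_0:=2-(1+\mu)(1+L\sigma)>0 .\tag{8}$$
*If $0<\zeta_n\le\sigma$, then $c_0\zeta_nr_n^2\le D_n\le F_n\le\zeta_nr_n^2/(4\mu)$. Hence every run either stops at a zero of $G$ or is regular.*

**Proof.** Put $g=G(t_n)$ and $h=G(v_n)$. Then $\|g-h\|\le L\sigma r_n$ and $u_{n+1}-v_n=\zeta_n(g-\mu h)$. It follows that $\|g-\mu h\|\le r_n$ and $\langle g,g-\mu h\rangle\ge(1-\mu-\mu L\sigma)r_n^2$. Therefore
$$D_n\ge\zeta_nr_n^2(1-\mu-\mu L\sigma-L\sigma)=c_0\zeta_nr_n^2 .$$
Finally, $F_n=\zeta_n\langle h,g-\mu h\rangle\le\zeta_nr_n^2/(4\mu)$. □

The next corollary extends Theorem 2(ii) to every admissible inertia.

**Corollary 2.** *Assume (8) and $\mu L\sigma\le\frac1{10}$. If $u_{-1}=u_0$ and $G(u_0)\ne0$, then the run is regular and $\|G(u_n)\|$ tends to a limit in $(0,r_*]$. In particular, no norm cluster point of the run is a solution.*

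**Proof.** Put $b_n=2\mu L\zeta_n\le\frac15$ and $B_n=L\|d_n\|/r_n$, so that $B_0=0$. Suppose that $r_n>0$ and $B_n\le1$. By (7), $L\|d_{n+1}\|\le(B_n/3+b_n)r_n$. Since $t_{n+1}-t_n=\vartheta d_{n+1}-\mu\zeta_nG(v_n)$, we get
$$r_{n+1}\ge\Big(1-\frac{B_n}9-\frac{4b_n}3\Big)r_n\ge\frac{28}{45}r_n,\qquad B_{n+1}\le\frac{15}{28}B_n+\frac{45}{28}b_n\le1 .$$
By induction and Lemma 4, the run is regular. If $\sum\zeta_n=\infty$, the limit is $r_*$ by Theorem 2. Otherwise $\sum B_n<\infty$ by Lemma 1, and the first inequality gives $\inf r_n>0$. □

### 4.2. Bilinear Games

Let $G=A$, where $A\neq0$ is a bounded linear operator with $A^*=-A$ and $\|A\|\le L$. This covers unconstrained bilinear zero-sum games with a saddle point at the origin. Define
$$\kappa=\frac{2\mu(1-\mu)}{1-\vartheta}+\frac{(1-3\vartheta)\mu^2}{(1-\vartheta)^3}>0,\qquad\nu(A)=\inf_{Au\ne0}\frac{\|A^2u\|}{\|Au\|}.$$
Direct expansion shows that $\kappa=2a(1-a\tau)-a^2$. Put
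$$\ell_n=\frac{\|Az_n\|^2}{r_*^2}-1,\qquad\gamma_n=\frac{\kappa\|A^2z_n\|^2}{r_*^2},\qquad m_n=\frac{d_n}{\zeta_n}+aAz_n,\qquad p_n=\frac{\ell_n}{\zeta_n},$$
and let $\delta_n=|\ell_n|+\zeta_n$, $\rho_n=\delta_n+\|m_n\|$ and $m_*=1+2ar_*$.

**Lemma 5.** *There is $\delta_*>0$ with the following property. If $\zeta_n>0$, $\delta_n\le\delta_*$ and $\|m_n\|\le m_*$, then the method does not stop at step $n$, $\zeta_{n+1}>0$, and*
$$\zeta_{n+1}=\zeta_n\big[1+\ell_n-\zeta_n/\mu+O(\rho_n\zeta_n)\big],\tag{9}$$
$$\ell_{n+1}=\ell_n-\zeta_n^2\big[\gamma_n+O(\rho_n)\big],\qquad\gamma_{n+1}=\gamma_n+O(\zeta_n^2),\tag{10}$$
$$\|m_{n+1}\|\le\vartheta\|m_n\|+O(\delta_n),\tag{11}$$
$$p_{n+1}-p_n=-\frac{\zeta_n^2}{\zeta_{n+1}}\Big[p_n^2-\frac{p_n}\mu+\gamma_n+O\big(\rho_n(1+|p_n|)\big)\Big].\tag{12}$$
*The number $\delta_*$ and the implied constants depend only on $L,\mu,\sigma,\vartheta$.*

**Proof.** We drop the index $n$ and put $g=Az$, so that $\|g\|^2=r_*^2(1+\ell)$ is bounded. We repeatedly use $\langle w,Aw\rangle=0$.

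Since $d=\zeta(m-ag)$, we have $t-z=\tau\zeta(ag-m)$. Hence
$$x=1+\ell+O(\rho\zeta),\qquad v-z=-(1-a\tau)\zeta g+O(\rho\zeta).$$
In particular $At\ne0$. From $u_{n+1}-v=(1-\mu)\zeta At+\mu\zeta^2A^2t$ we get
$$F_n=(1-\mu)\zeta\|At\|^2-\mu\zeta^3\|A^2t\|^2,\qquad D_n=(1-\mu)\zeta\|At\|^2+O(\zeta^2).$$
Thus $\mu F_n=\zeta[1+\ell+O(\rho\zeta)]$ and $D_n=\zeta/\mu+O(\rho\zeta)$. For small $\delta_*$ the quotient in (1) lies in $(0,\sigma)$, and (9) follows.

By (7), $Az_{n+1}=g-a\zeta A^2v$, where $A^2v=Ag-(1-a\tau)\zeta A^2g+O(\rho\zeta)$. Since $\langle g,A^2g\rangle=-\|Ag\|^2$,
$$\|Az_{n+1}\|^2=\|g\|^2-\big[2a(1-a\tau)-a^2\big]\zeta^2\|Ag\|^2+O(\rho\zeta^2).$$
Likewise $A^2z_{n+1}=Ag-a\zeta A^2g+O(\zeta^2)$, and $\langle Ag,A^2g\rangle=0$. This proves (10).

Since $\vartheta a+\mu=a$, relation (7) gives
$$m_{n+1}=\frac{\zeta}{\zeta_{n+1}}\big[\vartheta m-aAz-\mu A(v-z)\big]+aAz_{n+1}.\tag{13}$$
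Here $\zeta/\zeta_{n+1}=1+O(\delta_n)$, while $v-z$ and $z_{n+1}-z$ are $O(\zeta)$. This proves (11). Finally, (12) follows by inserting (9) and (10) into $p_{n+1}-p_n=(\ell_{n+1}-p_n\zeta_{n+1})/\zeta_{n+1}$. □

**Theorem 3.** *Let $K=\mathbb E$ and $G=A$ be as above.*

*(i) Suppose that a regular run has $\sum\zeta_n=\infty$, and put $s_n=a\sum_{k<n}\zeta_k$. Then there is $\bar z$ with $\|A\bar z\|=r_*$ and*
$$\|u_n-e^{-s_nA}\bar z\|\to0 .$$
*The number $\gamma=\kappa\|A^2\bar z\|^2/r_*^2$ satisfies $0<4\mu^2\gamma\le1$, and*
$$\lim_{n\to\infty}n\zeta_n=\frac{1\pm\sqrt{1-4\mu^2\gamma}}{2\mu\gamma}\tag{14}$$
*for one of the two signs.*

*(ii) If $4\mu^2\kappa\,\nu(A)^2>1$, every regular run has summable stepsizes and converges in norm.*

*(iii) If $4\mu^2\kappa\,\nu(A)^2<1$, there is a nonempty open set of initial data $(u_{-1},u_0,\zeta_0)$ whose runs are regular, have $\sum\zeta_n=\infty$, and satisfy (14) with the plus sign.*

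**Proof.** (i) Theorems 1 and 2 give $\zeta_n\to0$, $\ell_n\to0$ and $\zeta_{n+1}/\zeta_n\to1$. The identity (13) holds at every step, and $v_n-z_n$ and $z_{n+1}-z_n$ tend to zero. Thus $\|m_{n+1}\|\le\frac12\|m_n\|+o(1)$, and $m_n\to0$ by Lemma 1. Hence Lemma 5 applies for large $n$, with $\rho_n\to0$.

By (7), $z_{n+1}=e^{-a\zeta_nA}z_n+O(\zeta_n^2)$. The operators $e^{sA}$ are isometries, so $e^{s_nA}z_n$ has summable increments. Let $\bar z$ be its limit. Then $\|u_n-e^{-s_nA}\bar z\|\to0$, $\|A\bar z\|=r_*$ and $\gamma_n\to\gamma$. Moreover $\gamma>0$, because $\langle\bar z,A^2\bar z\rangle=-r_*^2$. By (10), $\ell_n$ eventually decreases strictly to $0$, so $p_n>0$ for large $n$.

Let $P(p)=p^2-p/\mu+\gamma$ and $h_n=\zeta_n^2/\zeta_{n+1}$. Then $h_n\to0$, $\sum h_n=\infty$, and (12) reads
$$p_{n+1}-p_n=-h_n\big[P(p_n)+o(1)(1+p_n)\big].$$
For large $n$, this increment is negative when $p_n$ exceeds a fixed bound, and it is $O(h_n)$ otherwise. So $\{p_n\}$ is bounded and its increments tend to zero.

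If $\liminf p_n<\limsup p_n$, choose a compact interval of positive length strictly between them on which $P$ has no zero. For large $n$ the increments have a fixed sign on this interval and are shorter than it. The sequence then cannot cross the interval in both directions, which is a contradiction. Hence $p_n$ has a limit $p$, and $\sum h_n=\infty$ forces $P(p)=0$. Thus $4\mu^2\gamma\le1$ and $p>0$. By (9),
$$\frac1{\zeta_{n+1}}-\frac1{\zeta_n}\longrightarrow\frac1\mu-p=\frac\gamma p .$$
Therefore $n\zeta_n\to p/\gamma$, which is (14).

(ii) In (i) we have $\gamma\ge\kappa\,\nu(A)^2$, so that case cannot occur. Now apply Theorem 1(ii).

(iii) Put $q=1/(2\mu)$. Choose $\bar u$ with $\|A\bar u\|=r_*$ and $\bar\gamma:=\kappa\|A^2\bar u\|^2/r_*^2<q^2$. As above, $\bar\gamma>0$. We choose a small $\rho\in(0,1)$, then $N\geq1$ with $\vartheta^Nm_*\le\rho/2$, and then a small $\delta>0$. Consider the initial data with
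$$\|u_0-\bar u\|<\delta,\qquad\|u_0-u_{-1}\|<\zeta_0<\mu\ell_0,\qquad\ell_0<\delta .$$
This set is open. It contains $u_{-1}=u_0=(1+s)\bar u$ for small $s>0$ and suitable $\zeta_0$. On it, $p_0>2q$, $\|m_0\|\le m_*$ and $\gamma_0=\bar\gamma+O(\delta)$.

Applying Lemma 5 $N$ times gives
$$\zeta_N=\zeta_0(1+O(\delta)),\quad\ell_N=\ell_0(1+O(\delta)),\quad\gamma_N=\bar\gamma+O(\delta),\quad\|m_N\|\le\rho/2+O(\delta),$$
with constants depending on $N$. Let $C$ be the implied constant in the second relation of (10), and put $C_2=2C/\bar\gamma$. We claim that for all $n\ge N$,
$$0<q\zeta_n\le\ell_n\le2\delta,\qquad\|m_n\|\le\rho,\qquad|\gamma_n-\gamma_N|\le C_2(\ell_N-\ell_n).\tag{15}$$
This holds for $n=N$. Assume it for some $n$. Then $\delta_n\le6\delta$, $\rho_n\le\rho+6\delta$ and $\gamma_n=\bar\gamma+O(\delta)$. For small $\rho$ and $\delta$, (10) gives
$$\ell_{n+1}\le\ell_n-\tfrac12\bar\gamma\zeta_n^2,\qquad|\gamma_{n+1}-\gamma_n|\le C_2(\ell_n-\ell_{n+1}),$$
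and (11) gives $\|m_{n+1}\|\le\rho$.

It remains to show that $p_{n+1}\ge q$. Define $\eta>0$ by $2\eta^2=q^2-\bar\gamma$. If $p_n\ge q+\eta$, then (9) and (10) give
$$p_{n+1}=\frac{p_n+O(\delta)}{1+O(\delta)}\ge q .$$
If $q\le p_n\le q+\eta$, the bracket in (12) equals
$$(p_n-q)^2-2\eta^2+O(\rho)+O(\delta),$$
where the constant in $O(\rho)$ does not depend on $N$. This is negative, so $p_{n+1}\ge p_n$. The claim (15) follows.

The run is therefore regular. Since $\ell_n>0$, (9) gives $1/\zeta_{n+1}\le1/\zeta_n+O(1)$, so $\sum\zeta_n=\infty$. Part (i) applies, and $p\ge q$ selects the larger root of $P$. □

**Remark 3.** The threshold has a mechanical interpretation, which the proof does not use. In the time $s=\sum\zeta_k$, the leading terms of (9) and (10) read $\zeta'=\ell-\zeta/\mu$ and $\ell'=-\gamma\zeta$. Hence $\zeta''+\zeta'/\mu+\gamma\zeta=0$. The stepsize behaves like a damped oscillator, and it can stay positive for all time only if the damping is at least critical.

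### 4.3. Replacing the Constant in the Denominator

Given positive numbers $\varepsilon_n$, replace (1) by
$$\zeta_{n+1}=\min\Big\{\sigma,\frac{\mu F_n}{D_n+\varepsilon_n}\Big\}.\tag{16}$$
Under (8), Lemma 4 shows that this rule is well defined and positive until the method stops. We say that the method *solves* $G$ if, for all initial data, it either stops at a zero of $G$ or converges weakly to one.

**Theorem 4.** *Let $K=\mathbb E$, and fix $L$ and parameters of Algorithm 1 satisfying (8). For the rule (16), the following are equivalent.*

*(a) $\liminf_{n\to\infty}(\varepsilon_0\varepsilon_1\cdots\varepsilon_{n-1})^{1/n}=0$.*

*(b) The method solves every monotone $L$-Lipschitz operator with a zero, on every real Hilbert space.*

*(c) The method solves every pseudo-monotone $L$-Lipschitz operator with a zero, on every finite-dimensional space.*

*(d) The method solves $G(u)=Lu$ on $\mathbb R$.*

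**Proof.** Assume (a), and consider an infinite run. We first show that $\liminf r_n=0$. Otherwise $r_n\ge r>0$ for all $n$. Put $w_n=1/\zeta_n$ and $M=1/(\mu c_0r^2)$. Lemma 4 and $\mu<\sigma$ give
$$w_{n+1}\le\frac1\mu+M\varepsilon_nw_n .$$
Let $Q_n=(2M)^n\varepsilon_0\cdots\varepsilon_{n-1}$, with $Q_0=1$. By (a), $\liminf Q_n=0$. So there are infinitely many $n$ with $Q_n\le Q_k$ for all $k\le n$. For these $n$,
$$w_n\le2^{-n}Q_nw_0+\frac1\mu\sum_{k=1}^n2^{k-n}\frac{Q_n}{Q_k}\le w_0+\frac2\mu .$$
This contradicts $\zeta_nr_n=\|t_n-v_n\|\to0$.

In finite dimension, a subsequence of $\{u_n\}$ therefore converges to a zero $u^*$. By Lemma 3, $u_n\to u^*$. This proves (c).

Now let $G$ be monotone. Put $R_n=\|G(z_n)\|$ and $E_n=\|t_n-v_n\|+\|d_n\|$. Then $\|v_n-z_n\|\le E_n$, $\zeta_nR_n\le E_n$ and $\sum E_n^2<\infty$. By Minty's theorem [16], there is $z'$ with $z'+a\zeta_nG(z')=z_n$. Monotonicity gives $\langle G(z_n)-G(z'),G(z')\rangle\ge0$, so $\|G(z')\|\le R_n$. By (7),
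$$\|z_{n+1}-z'\|=a\zeta_n\|G(v_n)-G(z')\|\le a(1+a)L\zeta_nE_n .$$
Hence $R_{n+1}\le R_n+C\zeta_nE_n$, and consequently $R_{n+1}^2\le R_n^2+C'E_n^2$, for constants $C,C'$. Thus $R_n$ converges, and its limit is $\liminf r_n=0$. Every weak cluster point $u$ of $\{u_n\}$ then satisfies $\langle G(y),y-u\rangle\ge0$ for all $y$, so $G(u)=0$ by continuity. Lemmas 2 and 3 give (b).

Each of (b) and (c) implies (d). Finally, suppose that (a) fails. Then there is $\lambda>0$ with $\varepsilon_0\cdots\varepsilon_{n-1}\ge\lambda^n$ for all $n$. Take $G(u)=Lu$ and $u_{-1}=u_0=s>0$. By (2), $r_n\le Cs$ as long as the method runs, with $C$ independent of $s$ and $\zeta_0$. Choose $s$ with $C^2s^2\le2\lambda$. Lemma 4 gives $\zeta_{n+1}\le\zeta_nr_n^2/(4\varepsilon_n)$, so $\zeta_n\le2^{-n}\zeta_0$. By (7) and Lemma 1, $\sum|d_n|\le6C\zeta_0s$. For $\zeta_0\le1/(24C)$, all $u_n$ and $t_n$ therefore lie in $[s/2,3s/2]$, and (d) fails. □

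## 5. Examples

The following examples are worked out analytically. In Examples 1, 2 and 4, $L=1$.

### 5.1. Example 1

Let $K=\mathbb R$, $G(u)=u$, $\mu=\frac1{10}$, $\sigma=\frac14$ and $0\le\vartheta\le\frac14$. All hypotheses of [7] hold, and $r_*=\frac{10}3$. By Corollaries 1 and 2, every run with $u_{-1}=u_0\neq0$ converges to a point $\bar u$ with $0<|\bar u|\le\frac{10}3$. The only solution is $0$. This contradicts Theorem 1 of [7] and, for $\vartheta=0$, its Corollaries 2–6.

### 5.2. Example 2

Let $A$ be the rotation of $\mathbb R^2$ by a right angle, and let $\vartheta=0$. Then $\kappa=\mu(2-\mu)$ and $\nu(A)=1$. The threshold in Theorem 3 is $4\mu^3(2-\mu)=1$, that is, $\mu\approx0.558$. Both regimes thus occur for admissible parameters.

Cycling is not only a local phenomenon. Take $\mu=\frac1{10}$, $\sigma=\frac14$, $\zeta_0\le\frac15$ and any $u_0$ with $\|u_0\|\ge6$. The run is regular by Corollary 2. Put $Y_n=1-1/x_n$. We claim that $\zeta_n\le\frac3{10}Y_n$ for all $n$.

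This holds for $n=0$. Assume it for some $n$, so that $0<Y_n<1$. Since $x_{n+1}\ge x_n(1-\zeta_n^2/5)$,
$$Y_{n+1}\ge Y_n-\tfrac14(1-Y_n)\zeta_n^2\ge Y_n(1-Y_n+Y_n^2).$$
Moreover, $\mu F_n\le\zeta_nx_n$, and Lemma 4 gives $D_n\ge\frac{20}3\mu F_n$. Hence
$$\frac1{\zeta_{n+1}}\ge\frac{20}3+\frac{1-Y_n}{\zeta_n}\ge\frac{10(1+Y_n)}{3Y_n}.$$
Multiplying the two bounds gives $Y_{n+1}/\zeta_{n+1}\ge\frac{10}3(1+Y_n^3)$, which proves the claim.

Thus $x_n>1$ for all $n$. By (6), $1/\zeta_{n+1}\le1/\zeta_n+O(1)$, so $\sum\zeta_n=\infty$. Also $p_n\ge\frac{10}3$, which excludes the smaller root of $p^2-10p+0.19$. By Theorem 3(i), the cluster set of $\{u_n\}$ is the whole circle of radius $\frac{10}3$, and
$$n\zeta_n\to\frac{10+\sqrt{99.24}}{0.38}\approx52.5 .$$

### 5.3. Example 3

Let $\mathbb E=\ell_2(\mathbb Z)$ and $(Au)_j=(u_{j+1}-u_{j-1})/2$. This is the Fourier multiplier $i\sin\phi$. Hence $\nu(A)=0$, and $e^{-sA}\bar z\rightharpoonup0$ as $s\to\infty$ for every $\bar z$, by the Riemann–Lebesgue lemma. By Theorem 3, for all admissible parameters there is an open set of initial data whose runs converge weakly to the solution $0$ while $\|Au_n\|\to r_*$. So even when the weak convergence stated in [7] does occur, the residual need not vanish.

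### 5.4. Example 4

Let $K=[0,\infty)$, $G(u)=u-1$, $\vartheta=0$, $\mu=\frac1{10}$, $\sigma=\zeta_0=\frac14$ and $u_0=-1$. Then $v_0=0$, $\Pi_0=K$ and $u_1=0$, so $F_0=0$ and $D_0=-\frac12$. Hence $\zeta_1=0$, and the run is not regular. The method stops at $0$, although the solution is $1$.

## 6. Conclusions

The constant in the denominator of (1) acts as a tolerance. On regular runs of smooth problems with an eventually inactive constraint, the method either comes to rest with residual at most $r_*$ or keeps moving while the residual tends to $r_*$. For unconstrained bilinear games, the second behaviour is governed by the sign of $1-4\mu^2\kappa\,\nu(A)^2$, and its stepsizes are harmonic. For monotone Lipschitz equations under (8), convergence is restored exactly when the constant is replaced by a sequence whose geometric means have lower limit zero.

We have not settled the case of equality in Theorem 3, nor treated variable inertia. When the constraint remains active and ($f_4$) holds, Theorem 1 decides norm convergence, but it does not identify the limit.
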